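# On the Complexity of Weakly-convex Min-max Problems with a Fixed Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the min-max formulation of inverse problems when the regularizer is fixed and known, as in plug-and-play imaging. The cost of an algorithm is its number of applications of the forward operator $A$ and of its adjoint. We prove a dichotomy for every smooth, lower-bounded regularizer applied patch by patch. If it is convex, relative stationarity $\varepsilon$ costs $\mathcal O(L\varepsilon^{-1})$, where $L$ bounds the norm of $A$. If it is not convex, the cost is $\Theta(L\varepsilon^{-2})$ for large $L$ and small $\varepsilon$. The lower bound holds for all randomized algorithms and in polynomial dimension. As a consequence, the known complexity of nonconvex–strongly concave problems cannot be improved by proximal steps, or even by global best responses of both players.

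## 1 Introduction

In plug-and-play (PnP) imaging, one regularizer is trained and then reused with many forward operators [1]. We fix a function $g:\mathbb R^\ell\to\mathbb R$ acting on patches of $\ell\ge1$ pixels. For a vector $x=(x^1,\dots,x^P)$ made of any number of patches, we set $G(x)=\sum_jg(x^j)$. We consider

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^n}\ \Phi(x,y):=G(x)+\langle Ax-b,y\rangle-\tfrac12\|y\|^2,\tag{1.1}$$

whose value function is $\varphi(x)=G(x)+\frac12\|Ax-b\|^2$. The weight of the data term is absorbed in $A$ and $b$.

Tapia-Riera, Castera and Papadakis [2] solve such problems with their algorithm **PD-RGA**, which here reads

$$x_{k+1}=\operatorname{prox}_{\eta_xG}(x_k-\eta_xA^Ty_k),\qquad y_{k+1}=y_k+\eta_y(Ax_{k+1}-b-y_k).$$

They obtain the rate $\varepsilon^{-2}$ and compare it with the lower bounds of [3, 4]. These bounds do not cover the situation. They concern gradient oracles, whereas **PD-RGA** takes proximal steps. They also let an adversary design the nonconvex part of $\Phi$, whereas in (1.1) the user chooses it and the adversary controls only a convex quadratic.

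This leads to our question: *is there a nonconvex regularizer for which some algorithm, tailored to it, beats $\varepsilon^{-2}$ on all forward operators?*

**Definition 1 (Query complexity).** An instance is a tuple $(A,b,x_0,\Delta)$, in any dimensions, with spectral norm $\|A\|_S\le L$ and $\varphi(x_0)-\inf\varphi\le\Delta$. An algorithm knows everything except $A$. It may use randomness and unlimited computation, and it makes adaptive *queries* $(x,y)\mapsto(Ax,A^Ty)$. We denote by $\mathsf N_g(L,\varepsilon)$ the smallest budget of queries with which some algorithm returns, on every instance and with probability at least $1/2$, a point $\hat x$ such that

$$\|\nabla\varphi(\hat x)\|\le\varepsilon\sqrt\Delta .$$

The accuracy is relative because $\|\nabla\varphi\|^2$ and $\Delta$ both scale with the number of patches. One query determines the entire functions $\Phi(\cdot,y)$ and $\Phi(x,\cdot)$. It therefore provides their gradients, their proximal points for all step-sizes, and their global optimizers.

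### 1.1 Main contributions

We answer the question in the negative. For *every* smooth, lower-bounded, nonconvex $g$, we prove that $\mathsf N_g(L,\varepsilon)\ge c_gL\varepsilon^{-2}$ when $L$ is large and $\varepsilon$ is small (Theorem 3.1). This applies to the double well and to the penalty $\alpha s^2/(1+\alpha s^2)$ used in the experiments of [2]. It also applies to any learned potential with these three properties.

The bound is tight in both $L$ and $\varepsilon$, while convex regularizers cost $\mathcal O(L\varepsilon^{-1})$ (Theorem 4.1). By rescaling, we obtain a lower bound with absolute constants for the problem class of [2], valid for arbitrary operations on one block of variables at a time (Corollary 3.7).

### 1.2 Related Work

**Lower bounds for nonconvex problems.** The rate $\varepsilon^{-2}$ is optimal for smooth minimization [5]. For nonconvex–strongly concave problems with condition number $\kappa_y$, the order $\sqrt{\kappa_y}\,\varepsilon^{-2}$ is necessary for linear-span and zero-respecting methods [3, 4], and for all randomized first-order methods [6]. Lower bounds with proximal oracles appear in [7] for finite-sum min-max problems, and in [8] for deterministic minimization of a quadratic plus a convex function. In all these works the nonlinear terms are built for the proof and accessed through an oracle. Here they are prescribed and known. We borrow from [3, 4, 6] the idea of separating nonconvex stages by long paths.

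**Lower bounds for matrix–vector products.** Randomized lower bounds are known for eigenvector problems [9] and linear systems [10, 11]. We use spiked Gaussian matrices as in [9], and our Lemma 3.5 is in the spirit of the block Krylov reduction of [12]. The way we exclude unwanted stationary points is inspired by sparse associative memories [13].

**Upper bounds.** The rates that match our lower bound are known [14, 15], and we claim no novelty for them. PnP methods that allow a large data weight, hence a large $L$, are studied in [16].

**Organization.** Section 2 gathers the tools and defines the random objects. Section 3 proves the lower bound and Section 4 deduces the dichotomy. Two technical proofs are in the appendices.

## 2 Preliminary

**Notation.** We write $\mathbf 1$ for the all-ones vector, $s_+=\max(s,0)$, and $\operatorname{clip}$ for the projection onto $[0,1]$. Scalar functions act on vectors entrywise. The restriction of $v$ to an index set $I$ is $v_I$, and $P_V^\perp$ is the projection onto $V^\perp$.

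**Assumption 1.** The function $g$ is bounded below and $\nabla g$ is $L_g$-Lipschitz, with $L_g>0$.

In particular, $g$ is $\rho$-weakly convex for some $0<\rho\le L_g$.

### 2.1 Tools

**Lemma 2.1 (Gaussian matrices).** Let $\Gamma$ be a $j\times j$ matrix with i.i.d. $\mathcal N(0,1)$ entries.

1. $\mathbb P(\|\Gamma\|_S>2\sqrt j+u)\le e^{-u^2/2}$ for $u>0$ [17].
2. Suppose that $\Gamma v$ and $\Gamma^Tw$ have been observed for adaptively chosen vectors spanning $V$ and $W$, respectively. Given the observations, $P_W^\perp\Gamma P_V^\perp$ has the law of $P_W^\perp\Gamma'P_V^\perp$, where $\Gamma'$ is an independent copy of $\Gamma$.

The second item is standard and follows from orthogonal invariance by induction on the observations.

**Lemma 2.2 (Donsker–Varadhan inequality, as used in [18]).** Let $U,V$ be random variables with mutual information $I(U;V)$, and let $U'$ be a copy of $U$ independent of $V$. For measurable $F\ge0$,
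$$\mathbb EF(U,V)\le I(U;V)+\log\mathbb Ee^{F(U',V)}.$$

**Lemma 2.3 (Hornik [19]).** Let $f:\mathbb R\to\mathbb R$ be continuous, bounded and nonconstant. A finite signed measure on $\mathbb R$ that annihilates all the functions $s\mapsto f(\alpha s+\gamma)$, $\alpha,\gamma\in\mathbb R$, is zero.

**Lemma 2.4 (Kim and Fessler [14]).** Let $F$ be convex and bounded below, with $\Lambda$-Lipschitz gradient. From any $x$, the method OGM-G uses $j$ gradients and returns $x'$ with $\|\nabla F(x')\|^2\le4\Lambda(F(x)-\inf F)/(j+1)^2$.

### 2.2 Ingredients for the lower bound

Set $\theta=1/8$ and $\delta=10^{-4}$. Let $q$ be the reciprocal of an integer, with $4\sqrt q\le\delta$ and $32q\log(e/q)\le\delta^2$. Set

$$\beta=9/(q\delta^2),\qquad p=10^{-5}/\beta .$$

These are absolute constants, and they satisfy $p\le\delta^2$ and $1.1p\le q$.

Let $T\ge2$ and let $D$ be a multiple of $\ell/q$. Each *layer* $t=0,\dots,T$ carries a pattern $\sigma_t\in\{0,1\}^D$ with i.i.d. Bernoulli$(p)$ entries. Each *link* $t=1,\dots,T$ carries a $D\times D$ matrix $\Gamma_t$ with i.i.d. $\mathcal N(0,1/D)$ entries. All these variables are independent. We define

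$$c_t=\frac{\sigma_t-p\mathbf 1}{\sqrt{p(1-p)}},\qquad M_t=\Gamma_t+\frac\theta D\,c_tc_{t-1}^T .$$

Let $\mathcal G$ be the event that, for all $t$:

- $0.9pD\le\|\sigma_t\|_1\le1.1pD$;
- $\|\Gamma_t\|_S\le3$;
- every $qD\times qD$ submatrix of $\Gamma_t$ has spectral norm at most $\delta$.

**Proposition 2.5.** We have $\mathbb P(\mathcal G)\ge1-4(T+1)e^{-c_*D}$ for an absolute $c_*>0$. On $\mathcal G$,

$$\Big\|M_t-\Gamma_t-\frac{\theta}{pD}\sigma_t\sigma_{t-1}^T\Big\|_S\le\delta\qquad\text{and}\qquad\|M_t\|_S\le4.\tag{2.1}$$

*Proof.* The first two conditions are handled by Hoeffding's inequality and Lemma 2.1. A given submatrix violates the third with probability at most $e^{-D\delta^2/8}$, and there are at most $e^{2qD\log(e/q)}\le e^{D\delta^2/16}$ submatrices. On $\mathcal G$, the vector $\sigma_t/\sqrt{pD}$ has norm at most $1.05$ and lies within $2\sqrt p$ of $c_t/\sqrt D$. This gives (2.1). ∎

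At the two ends of the chain we use the following convention: a term $M_0\xi_{-1}$ or $M_0X_{-1}$ stands for $\theta\sigma_0$, and terms involving link $T+1$ vanish.

**Definition 2 (Equilibrium).** Vectors $\xi_0,\dots,\xi_T\in[0,1]^D$ form an *equilibrium* if there are errors $e_t$ with $\|e_t\|\le p\sqrt D$ such that

$$v_t=M_t\xi_{t-1}+M_{t+1}^T\xi_{t+1}-\Big(\frac\theta2+\frac\beta D\|\xi_t\|_1\Big)\mathbf 1+e_t$$

satisfies $v_{t,i}\ge0$ whenever $\xi_{t,i}>0$, and $v_{t,i}\le0$ whenever $\xi_{t,i}<1$.

## 3 Lower bound for nonconvex regularizers

The main result of the paper is the following.

**Theorem 3.1.** Let Assumption 1 hold and let $g$ be nonconvex. There exist $c,C,L_0,\varepsilon_0>0$, depending only on $g$, such that

$$\mathsf N_g(L,\varepsilon)\ge cL\varepsilon^{-2}\qquad\text{for all }L\ge L_0\text{ and }0<\varepsilon\le\varepsilon_0 .$$

The bound already holds for instances with $d\le C(L\varepsilon^{-2})^6$ and with a single value of $\Delta$, determined by $g$, $L$ and $\varepsilon$.

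We will build an instance whose approximate stationary points reveal the last pattern $\sigma_T$, and on which each successive pattern costs about $L$ queries. Nonconvexity enters only through the next lemma. It says that finitely many copies of $g$, plus a strongly convex quadratic, imitate the indicator function of $[0,1]$ along a line.

**Lemma 3.2.** Let $g$ be as in Theorem 3.1 and let $0<\eta\le1/4$. There exist integers $J,\nu\ge1$, vectors $\bar u$ and $a\ne0$ in $\mathbb R^{J\ell}$, and reals $\kappa>1/\eta$ and $\kappa'$ such that

$$\psi(s):=\tfrac1\nu\langle a,\nabla G(\bar u+sa)\rangle+\kappa s+\kappa'$$

satisfies

$$\psi(s)\ge\frac{(s-1)_+}\eta-\eta\quad\text{for }s\ge0,\qquad\psi(s)\le-\frac{(-s)_+}\eta+\eta\quad\text{for }s\le1.\tag{3.1}$$

Appendix A contains the proof.

**The instance.** Let $m\ge1$ be an integer. The constants $\eta$ and $K\ge1$ will be fixed in Lemma 3.3. The vector $x$ consists of two families of variables:

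- $u_{t,i}\in\mathbb R^{J\ell}$, for $0\le t\le T$ and $1\le i\le D$. We write $u_{t,i}=\bar u+X_{t,i}a+u_{t,i}^\perp$ with $u_{t,i}^\perp\perp a$, which defines $X_t\in\mathbb R^D$.
- $z_{t,j}\in\mathbb R^D$, for $1\le t\le T$ and $1\le j\le2m$. We call $j$ a *site* of link $t$.

Draw independent Haar orthogonal matrices $R_{t,j}$, $1\le j\le 2m$, and set

$$Z_{t,j}=\sqrt{Km}\,R_{t,j}^Tz_{t,j},\qquad Z_{t,0}=X_{t-1},\qquad Z_{t,2m+1}=X_t .$$

Let $\mathcal E_0=\frac1{2\eta}\|X_0-\eta\theta\sigma_0\|^2$ and, for $t\geq1$,

$$\mathcal E_t=\frac{m+1}{2\eta}\Big(\|Z_{t,m+1}-\eta M_tZ_{t,m}\|^2+\sum_{\substack{1\le j\le2m+1\\ j\ne m+1}}\|Z_{t,j}-Z_{t,j-1}\|^2\Big).$$

Let also

$$\mathcal Q(X)=\frac{\kappa-1/\eta}2\Big\|X+\frac{\kappa'+\theta/2}{\kappa-1/\eta}\mathbf 1\Big\|^2+\frac\beta{2D}\langle\mathbf 1,X\rangle^2 .$$

The data term is the sum of squares

$$\tfrac12\|Ax-b\|^2=\nu\sum_{t=0}^T\big(\mathcal E_t+\mathcal Q(X_t)\big)+\frac K2\sum_{t,i}\|u_{t,i}^\perp\|^2+\frac{L_g}2\sum_{t,j}\Big\|z_{t,j}-\frac{\nabla G(0)}{L_g}\Big\|^2.\tag{3.2}$$

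Each square gives one block of $Ax-b$. For $t\ge1$, we rotate the $j$-th residual of $\mathcal E_t$ by $R_{t,j-1}$ if $j\le m$ and by $R_{t,j}$ if $j>m$, where $R_{t,0}=R_{t,2m+1}=\operatorname{Id}$. Up to known scalars and transposition, the random blocks of $A$ are then

$$R_{t,j}R_{t,j-1}^T\quad(j\ne m+1)\qquad\text{and}\qquad R_{t,m+1}M_tR_{t,m}^T.\tag{3.3}$$

They multiply only the variables $z$, so the only random quantity in $b$ is $\sigma_0$. The initial point $x_0$ is given by $u_{t,i}=\bar u$ and $z_{t,j}=0$.

The variables $z_{t,j}$ enter $\varphi$ through $\mathcal E_t$ and through $H(z)=G(z)+\frac{L_g}2\|z-\nabla G(0)/L_g\|^2$. This function is convex and minimal at $0$, and $\|\nabla H(z)\|\le2L_g\|z\|$.

### 3.1 Control of the stationary points

**Lemma 3.3.** There exist an absolute constant $\eta$, and constants $K$ and $c_g>0$ depending only on $g$, with the following property. On $\mathcal G$, if $\|\nabla\varphi(x)\|\le c_g\sqrt D$, then the vectors $\xi_t=\operatorname{clip}(X_t)$ form an equilibrium.

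The proof eliminates $u^\perp$ and $z$ and is given in Appendix B. We next show that every equilibrium reveals the last pattern.

**Lemma 3.4.** On $\mathcal G$, every equilibrium satisfies $\xi_T\ne0$ and $\langle c_T,\xi_T\rangle^2\ge\frac D2\|\xi_T\|^2$.

*Proof.* Let $\Xi=\max(\sqrt{pD},\max_t\|\xi_t\|)$, so that $\|e_t\|\le\delta\Xi$.

*Step 1: the layers are nearly sparse.* The sign conditions give $\langle v_t,\xi_t\rangle\ge0$. With (2.1), we get

$$\beta\|\xi_t\|_1^2/D\le9\,\Xi^2.\tag{3.4}$$

Let $I_t$ index the $qD$ largest entries of $\xi_t$. The other entries are at most $\|\xi_t\|_1/(qD)$, so $\|(\xi_t)_{I_t^c}\|\le\|\xi_t\|_1/\sqrt{qD}\le\delta\Xi$.

Set $\omega_t=\langle\sigma_t,\xi_t\rangle/(pD)\ge0$, with $\omega_{-1}=1$ and $\omega_{T+1}=0$. Define $n_t$ by

$$v_t=\theta(\omega_{t-1}+\omega_{t+1})\sigma_t-\Big(\frac\theta2+\frac\beta D\|\xi_t\|_1\Big)\mathbf 1+n_t .$$

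Let $|I|\le qD$. Each neighboring layer contributes to $(n_t)_I$ at most $\delta\Xi$ through the Gaussian matrix applied to its $qD$ largest entries, $3\delta\Xi$ through its other entries, and $\delta\Xi$ through (2.1). Adding $e_t$, we obtain

$$\|(n_t)_I\|\le11\delta\Xi.\tag{3.5}$$

*Step 2: bound on $\Xi$.* If $\sigma_{t,i}=0$ and $\xi_{t,i}>0$, then $n_{t,i}\ge\theta/2\ge\xi_{t,i}/16$. We split the entries of $\xi_t$ between the support of $\sigma_t$, the rest of $I_t$, and the remaining indices. By (3.5),

$$\|\xi_t\|\le\sqrt{1.1pD}+176\delta\Xi+\delta\Xi .$$

Hence $\Xi\le1.1\sqrt{pD}$, and (3.4) gives $\beta\|\xi_t\|_1/D\le3.3\sqrt{\beta p}\le\theta/8$.

*Step 3: propagation.* Suppose $\omega_{t-1}\ge3/4$. If $\sigma_{t,i}=1$ and $\xi_{t,i}<1$, then $v_{t,i}\le0$ forces $n_{t,i}\le-\theta/8=-1/64$. By (3.5) on the support of $\sigma_t$, there are at most $(64\cdot11\delta\Xi)^2\le0.01pD$ such indices. Thus $\omega_t\ge0.89$. By induction from $\omega_{-1}=1$, we get $\omega_T\ge0.89$.

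Finally, $p\|\xi_T\|_1\le p\sqrt D\,\Xi\le0.01pD$. Therefore $\langle c_T,\xi_T\rangle\ge0.88\sqrt p\,D\ge0.8\sqrt D\,\|\xi_T\|$. ∎

### 3.2 Control of the information

We compare algorithms with the following game. A *player* knows $\sigma_0$ and performs $T-1$ *sweeps*. In each sweep it visits the links in the order $T,T-1,\dots,1$. While at link $t$, it asks adaptively for products $M_tv$ or $M_t^Tv$. It then outputs a vector $\xi\in\mathbb R^D$.

**Lemma 3.5 (Reduction to sweeps).** An algorithm that makes $N\le m(T-1)$ queries on the random instance can be simulated exactly in law by a randomized player who asks for fewer than $6(mT)^3$ products.

*Proof.* A query is answered with one product by each matrix in (3.3) and one by its transpose, all inputs being chosen simultaneously. Fix a link and drop the index $t$. Each such product *decodes* a vector at a site $j$ by applying $R_j^T$. It then applies $M$ or $M^T$ if it crosses the middle of the link, and *encodes* the result at an adjacent site $j'$ by applying $R_{j'}$. Within a query, we perform all decodings first.

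The player samples $R_1,\dots,R_{2m}$ lazily. Let $E_j$ be the subspace on which $R_j$ is already defined.

- To encode $v\notin E_j$, map its normalized component orthogonal to $E_j$ to a uniform unit vector orthogonal to $R_jE_j$. This adds $v$ to $E_j$.
- To decode $v\notin R_jE_j$, take a fresh Gaussian *seed* $\gamma$. Assign the preimage $P_{E_j}^\perp\gamma/\|P_{E_j}^\perp\gamma\|$ to the normalized component of $v$ orthogonal to $R_jE_j$. This adds $\gamma$ to $E_j$.

By invariance of the Haar measure, the answers have the correct law given all the $\sigma_t$ and $\Gamma_t$. At most $4mN$ seeds are needed per link. The player draws them in advance and does not show them to the algorithm.

Embed the sites $j\le m$ in the first factor of $\mathbb R^D\times\mathbb R^D$ and the others in the second. Set $\mathsf M(v,w)=(M^Tw,Mv)$. Let $V_l$ be spanned by all the seeds and by the inputs at the end sites $0$ and $2m+1$ during the first $l$ queries, with $V_l=V_0$ for $l<0$. Define

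$$\mathcal K(k,l)=\sum_{i=0}^k\mathsf M^iV_l,\qquad h(j)=\min(j,2m+1-j).$$

We claim that $E_j\subseteq\mathcal K(k,k+1-h(j))$ after $k$ queries. This is clear for $k=0$. If it holds for $k-1$, a vector decoded at site $j$ during query $k$ lies in $\mathcal K(k-1,k-h(j))$, and this is also true at the end sites. It is encoded at a site $j'$ with $h(j')\le h(j)+1$, after at most one application of $\mathsf M$. This proves the claim.

The two middle sites have $h=m$. Query $k$ therefore applies $\mathsf M$ only to vectors of $\mathcal K(N-1,k-m)$. The player performs sweep $r$ just before query $(r-1)m+1$. At each link, it computes $\mathsf Mv,\dots,\mathsf M^Nv$ for every generator $v$ of $V_{(r-1)m}$ not yet treated. By linearity, it can then answer the next $m$ queries.

Each generator lies in one factor, so each power costs one product. The total is at most $T(4mN+2N)N<6(mT)^3$. ∎

**Lemma 3.6 (One pattern per sweep).** If a player asks for fewer than $Q$ products, its output satisfies

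$$\mathbb P\big(\langle c_T,\xi\rangle^2>pD\|\xi\|^2\big)\le\frac{12\,TQ\log(2+2D/p^2)}{p^2D}.$$

*Proof.* The input of $M_tv$ is *located* at layer $t-1$, and that of $M_t^Tv$ at layer $t$. An input to link $t$ is *early* if it is submitted during the first $t-1$ sweeps. We regard the output $\xi$ as a last early vector, located at layer $T$.

For $t\geq1$, let $\Pi_t$ be the projection onto the span of the early vectors located at layer $t$ so far. A *violation* occurs at layer $t$ when a submission makes $\|\Pi_tc_t\|^2>pD$. The event in the lemma implies a violation. We fix $t$ and bound the probability that the first violation occurs at layer $t$.

Condition on the player's randomness and on all patterns and Gaussian matrices except $c:=c_t$, $\Gamma_t$ and $\Gamma_{t+1}$. Stop the game at the first violation at a layer other than $t$, before answering. If $t<T$, stop it at the latest when the visit to link $t+1$ in sweep $t$ ends. In this stopped game, all inputs to links $t$ and $t+1$ are early. It suffices to bound $\mathbb P(\|\Pi c\|^2>pD)$, where $\Pi$ is the final value of $\Pi_t$.

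*Step 1: two kinds of answers.* Let $V$ and $W$ be the spans of the previous inputs to $M_t$ and $M_t^T$. By linearity, we may assume that a new input is a unit vector orthogonal to the corresponding span. By Lemma 2.1, the new part of the answer is

$$\sqrt D\,P_W^\perp M_tv=P_W^\perp(\alpha c+\gamma),\qquad\alpha=\theta\langle c_{t-1},v\rangle/\sqrt D,\tag{3.6}$$

$$\sqrt D\,P_V^\perp M_t^Tv=P_V^\perp\big(\theta\langle c,v\rangle c_{t-1}/\sqrt D+\gamma\big),\tag{3.7}$$

where $\gamma$ is a standard Gaussian vector independent of $c$ and of the past. The same holds for link $t+1$, with the two sides exchanged and $c_{t+1}$ in place of $c_{t-1}$.

The answered inputs cause no violation at layers $t\pm1$. Hence the coefficients in (3.6), over both links, satisfy $\sum\alpha^2\le2\theta^2p=p/32$.

In (3.7), only the component along $c_{t-1}$ of the vector in parentheses depends on $c$. This component is a scalar $o$, equal to a signal of modulus at most $\sqrt D/p$ plus a standard Gaussian noise.

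*Step 2: a common source for the answers (3.6).* Let $Y_s=sc+B_s$ for $s\le p/32$, where $B$ is an independent Brownian motion in $\mathbb R^D$. When $\alpha\ne0$, we generate $\alpha c+\gamma$ as $(Y_{s+\alpha^2}-Y_s)/\alpha$, where $s$ is the sum of the previous values of $\alpha^2$. The strong Markov property shows that the law of the game is unchanged.

Let $\mathcal F$ be generated by $Y$ and by all remaining Gaussian variables, drawn in advance, except the noises of the scalars $o$. Given $\mathcal F$, the projection $\Pi$ is a function of at most $Q$ such scalars, which we collect in $\mathbf o$. The chain rule and the capacity bound for the Gaussian channel give

$$I(c;\mathbf o\mid\mathcal F)\le\tfrac Q2\log(1+D/p^2).\tag{3.8}$$

*Step 3: the conditional mean.* Given $\mathcal F$, the entries of $c$ are independent. Let $\bar c=\mathbb E[c\mid\mathcal F]$. Let $\lambda_i$ be the likelihood ratio of the $i$-th coordinate of $Y$ for $\sigma_{t,i}=1$ against $\sigma_{t,i}=0$. Bayes' formula gives

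$$\bar c_i=\sqrt{p(1-p)}\,\frac{\lambda_i-1}{1-p+p\lambda_i}.$$

Writing $\mathbb E_0$ for the expectation given $\sigma_{t,i}=0$, we get

$$\mathbb E\bar c_i^2=p(1-p)\,\mathbb E_0\frac{(\lambda_i-1)^2}{1-p+p\lambda_i}\le p\,\mathbb E_0(\lambda_i-1)^2=p\big(e^{1/(32(1-p))}-1\big)\le\frac p8 .$$

The variables $\bar c_i^2$ are i.i.d. and bounded by $1/p$. Chebyshev's inequality yields

$$\mathbb P(\|\bar c\|^2>pD/4)\le8/(p^2D).\tag{3.9}$$

*Step 4: the fluctuation.* By Hoeffding's lemma, $\mathbb E[e^{\langle v,c-\bar c\rangle}\mid\mathcal F]\le e^{\|v\|^2/(4p)}$. Let $\Pi'$ be a fixed projection of rank at most $Q$. Taking $v=\sqrt p\,\Pi'\gamma$ and averaging over a standard Gaussian $\gamma$ gives

$$\mathbb E\big[e^{\frac p2\|\Pi'(c-\bar c)\|^2}\mid\mathcal F\big]\le2^{Q/2}.$$

Lemma 2.2, applied conditionally on $\mathcal F$, and (3.8) then give

$$\mathbb E\|\Pi(c-\bar c)\|^2\le\frac Qp\log(2+2D/p^2).\tag{3.10}$$

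Finally, $\|\Pi c\|\le\|\bar c\|+\|\Pi(c-\bar c)\|$. By (3.9), (3.10) and Markov's inequality,

$$\mathbb P(\|\Pi c\|^2>pD)\le\frac{8+4Q\log(2+2D/p^2)}{p^2D}.$$

Summing over $t=1,\dots,T$ proves the lemma. ∎

### 3.3 Proof of Theorem 3.1

We check that the instance is admissible and then combine Lemmas 3.3–3.6. The constants $C_1,C_2,C_3$ depend only on $g$.

On $\mathcal G$, the quadratic part of (3.2) is at most a constant times $m^2\|x\|^2$. Hence $\|A\|_S\le C_1m$.

The function $\varphi$ is the sum of the terms $G(u_{t,i})$, the terms $H(z_{t,j})$, and squares. At $x_0$:

- each $H(z_{t,j})$ is minimal;
- each $G(u_{t,i})$ is within a constant of its infimum;
- the only remaining squares that can be nonzero are $\nu\mathcal E_0$ and the $T+1$ terms $\nu\mathcal Q(0)$, each at most a constant times $D$.

Thus $\varphi(x_0)-\inf\varphi\le\Delta:=C_2TD$. We choose

$$m=\lfloor L/C_1\rfloor,\qquad T=\lfloor c_g^2/(C_2\varepsilon^2)\rfloor,\qquad D=C_3(mT)^5,$$

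with $C_3$ a multiple of $\ell/q$. For suitable $L_0$, $\varepsilon_0$ and $c$, we have $m\ge1$, $T\ge2$ and $m(T-1)\ge cL\varepsilon^{-2}$. Moreover, $\varepsilon\sqrt\Delta\le c_g\sqrt D$ and $d=(T+1)DJ\ell+2mTD\le C(L\varepsilon^{-2})^6$.

Consider an algorithm with a budget of at most $m(T-1)$ queries and output $\hat x$. By Lemma 3.5, a player can output $\xi_T=\operatorname{clip}(X_T(\hat x))$ using fewer than $Q=6(mT)^3$ products. Take $C_3$ large enough, independently of $m$ and $T$. By Proposition 2.5 and Lemma 3.6, with probability at least $0.9$ the event $\mathcal G$ holds and $\langle c_T,\xi_T\rangle^2\le pD\|\xi_T\|^2$.

In that case, Lemma 3.4 shows that the clipped layers of $\hat x$ do not form an equilibrium. Lemma 3.3 then gives $\|\nabla\varphi(\hat x)\|>c_g\sqrt D\ge\varepsilon\sqrt\Delta$. By averaging, there is an admissible instance on which the algorithm fails with probability at least $0.9$. ∎

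### 3.4 On proximal oracles

We now return to the general couplings of [2]. A *section oracle* answers a query $(x,y)$ with the two functions $\Phi(\cdot,y)$ and $\Phi(x,\cdot)$.

**Corollary 3.7.** There is an absolute constant $c>0$ with the following property. Let $\rho,\mu,L,\Delta>0$ and $0<\varepsilon^2\le c\min(\rho,L^2/\mu)$. Consider the couplings that are $\rho$-smooth in $x$, $\mu$-smooth and $\mu$-strongly concave in $y$, with cross Lipschitz constants $L_{xy},L_{yx}\le L$ and initial gap at most $\Delta$. Every randomized algorithm that reaches $\|\nabla\varphi\|\le\varepsilon\sqrt\Delta$ on this class with probability at least $1/2$ needs at least

$$c\,\min\big(L\sqrt{\rho/\mu},\ L^2/\mu\big)\,\varepsilon^{-2}$$

calls to the section oracle.

*Proof.* Take $g=\cos$, for which $L_g=1$ and the constants of Theorem 3.1 are absolute. Set $\rho'=\min(\rho,L^2/(\mu L_0^2))$. Apply the theorem with $L'=L/\sqrt{\rho'\mu}\ge L_0$ and $\varepsilon'=\varepsilon/\sqrt{\rho'}$, and let $\Delta'$ be its gap parameter.

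Replace each coupling by $\rho's^2\,\Phi(x/s,\sqrt{\mu/\rho'}\,y/s)$ and $x_0$ by $sx_0$, where $\rho's^2\Delta'=\Delta$. The new coupling belongs to the class. Its value function is $\rho's^2\varphi(x/s)$, so the two accuracy requirements coincide. One query simulates one call to the section oracle, and $L'/\varepsilon'^2=L\sqrt{\rho'/\mu}\,\varepsilon^{-2}$. ∎

For $\rho=L\ge\mu$, the bound is of order $L\sqrt{L/\mu}\,\varepsilon^{-2}$. This is the first-order lower bound of [3, 4, 6], which first-order methods attain up to logarithmic factors. Table 1 compares the settings.

**Table 1.** Settings of the lower bounds of order $L\sqrt{L/\mu}\,\varepsilon^{-2}$.

| | [3, 4] | [6] | Corollary 3.7 |
|---|---|---|---|
| Algorithms | linear-span or zero-respecting | all randomized | all randomized |
| Oracle | first-order | first-order | both sections |
| Nonconvex term | built for the proof | built for the proof | separable and known |

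## 4 The dichotomy

**Theorem 4.1.** Let Assumption 1 hold. For $L$ large enough and $\varepsilon$ small enough, with all constants and thresholds depending only on $g$,

$$\mathsf N_g(L,\varepsilon)=\begin{cases}\mathcal O(L\varepsilon^{-1})&\text{if }g\text{ is convex},\\ \Theta(L\varepsilon^{-2})&\text{otherwise.}\end{cases}$$

*Proof.* One gradient of $\varphi$ costs two queries. If $g$ is convex, Lemma 2.4 gives $\mathsf N_g(L,\varepsilon)\le4\sqrt{L^2+L_g}/\varepsilon$.

Otherwise, the lower bound is Theorem 3.1. The upper bound is known [15], and we include a short derivation. The function $F_k=\varphi+\rho\|\cdot-x_k\|^2$ is $\rho$-strongly convex and $\Lambda$-smooth, with $\Lambda=L^2+3L_g$. Let $\Delta_k=F_k(x_k)-\min F_k$.

With $\lfloor2\sqrt{\Lambda/\rho}\rfloor$ gradients, Lemma 2.4 provides $x_{k+1}$ such that $\|\nabla F_k(x_{k+1})\|^2\le\rho\Delta_k$. Strong convexity gives $F_k(x_{k+1})-\min F_k\le\Delta_k/2$, that is,

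$$\varphi(x_k)-\varphi(x_{k+1})\ge\Delta_k/2+\rho\|x_{k+1}-x_k\|^2 .$$

Therefore

$$\|\nabla\varphi(x_{k+1})\|^2\le2\rho\Delta_k+8\rho^2\|x_{k+1}-x_k\|^2\le8\rho\big(\varphi(x_k)-\varphi(x_{k+1})\big).$$

After $\lceil8\rho/\varepsilon^2\rceil$ outer steps, the iterate with the smallest gradient meets the target. The total cost is at most $6\sqrt{\Lambda/\rho}\,\lceil8\rho/\varepsilon^2\rceil$ queries. ∎

In particular, for every nonconvex $g$ and every fixed $L\ge L_0$, the exponent obtained for **PD-RGA** in [2] is optimal among all algorithms.

## 5 Conclusions and perspectives

We determined the cost of problem (1.1) for each fixed nonconvex regularizer, up to a constant depending on that regularizer. Neither full knowledge of the regularizer nor additional smoothness improves the order $L\varepsilon^{-2}$. For large $L$, no regularizer has an exponent strictly between $1$ and $2$.

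The result has three limitations:

- It is a worst-case statement with very poor constants. It says nothing about $L<L_0$ or about specific operators such as blurs.
- For a fixed $g$, the gap $\Delta$ of the hard instance grows with the dimension. A prescribed $\Delta$ requires the rescaling of Corollary 3.7.
- The patches do not overlap.

Overlapping patches, nonsmooth regularizers and the smallest dimension in which the bound holds remain open.

## Appendix A. Proof of Lemma 3.2

Since $g$ is nonconvex, there are $u^0,u^1\in\mathbb R^\ell$ such that $w(s)=g(u^0+su^1)$ satisfies $w(1)<w(0)+w'(0)$. The function $w$ is bounded below and $w'$ is Lipschitz.

Let $\mathcal X$ be the Banach space of continuous functions with finite norm $\|f\|_*=\sup_s|f(s)|/(1+|s|)$. Let $\mathcal C$ be the closure in $\mathcal X$ of the finite sums

$$s\mapsto\text{constant}+\sum_j\lambda_j\alpha_jw'(\alpha_js+\gamma_j),\qquad\lambda_j\ge0,\quad\alpha_j,\gamma_j\in\mathbb R.\tag{A.1}$$

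This is a convex cone. It contains the constants and is stable under $f\mapsto f(\alpha\cdot+\gamma)/\alpha$ for $\alpha\ne0$. For Lipschitz $f$, the map $(\alpha,\gamma)\mapsto f(\alpha\cdot+\gamma)$ is continuous into $\mathcal X$, so the integrals below are limits of Riemann sums in $\mathcal X$.

Set $\zeta=\eta^2/12$. In this proof, $C$ denotes constants that may depend on $g$ and $\eta$, but not on the parameters $r$ and $R$.

*Step 1: functions that are flat near $0$ and steep far away.* The Lipschitz function

$$v_0(s)=\int_0^1(1-\alpha)\,\frac{w'(\alpha s)-w'(0)}\alpha\,d\alpha$$

belongs to $\mathcal C$, because the integrand is bounded in $\mathcal X$ and continuous on $(0,1]$. By Taylor's formula,

$$v_0'(s)=\frac{w(s)-w(0)-w'(0)s}{s^2}\qquad(s\ne0).$$

Hence $v_0'(1)<0$ and $\liminf_{|s|\to\infty}v_0'(s)\ge0$.

Let $v=\int\varrho(\gamma)v_0(\cdot+\gamma)\,d\gamma\in\mathcal C$, where $\varrho$ is a smooth probability density supported close enough to $0$. Then $v'$, $v''$ and $v'''$ are bounded, and $v'$ attains a negative minimum $-\rho_0$ at some point $s_0$.

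The function $e(s)=v(s_0+s)-v(s_0)+\rho_0s$ is nondecreasing. It satisfies $|e(s)|\le C|s|^3$, since $e(0)=e'(0)=e''(0)=0$. There is also $s_1>0$ such that $|e(s)|\ge\rho_0|s|/2$ for $|s|\ge s_1$. For $r>0$, set $e_r(s)=(r/s_1)\,e(s_1s/r)$. Then $s\mapsto e_r(s)-\rho_0s$ belongs to $\mathcal C$, and

$$s\,e_r(s)\ge0,\qquad e_r\le C/r^2\ \text{ on }[0,1],\qquad|e_r(s)|\ge\rho_0|s|/2\ \text{ for }|s|\ge r.\tag{A.2}$$

*Step 2: approximation with signed weights.* Let $\mathcal X_0\subset\mathcal X$ consist of the functions that are $o(|s|)$ at infinity. By the Riesz theorem, every continuous functional on $\mathcal X_0$ is given by a finite signed measure. Since $v'$ is continuous, bounded and nonconstant, Lemma 2.3 and the Hahn–Banach theorem show that the functions $v'(\alpha\cdot+\gamma)$ span a dense subspace of $\mathcal X_0$.

Moreover, $v'$ is a uniform limit of difference quotients of $v$. Thus $-\operatorname{clip}$ is within $\zeta$, in the norm $\|\cdot\|_*$, of a finite sum

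$$\text{constant}+\sum_j\lambda_j\,v(\alpha_j\cdot+\gamma_j)/\alpha_j,\qquad\lambda_j\in\mathbb R,\quad\alpha_j\ne0.\tag{A.3}$$

*Step 3: removal of the negative weights.* Choose a smooth, compactly supported $\chi\ge0$ such that $\chi(\gamma/R)\ge\varrho(\gamma)$ for all $\gamma$ and all $R\ge1$. Set

$$S_R(s)=\int\chi(\gamma/R)\,v_0(s+\gamma)\,d\gamma .$$

Both $S_R-v$ and $s\mapsto-S_R(-s)$ belong to $\mathcal C$. Hence so does $\tilde v(s)=-v(s)+S_R(s)-S_R(-s)$.

Since $v_0'$ is bounded, we have $|S_R'|\le CR$. Moving two derivatives onto $\chi$ gives $|S_R'''|\le C/R$. The function $S_R(s)-S_R(-s)$ is odd, so

$$|\tilde v(s)+v(s)-2S_R'(0)s|\le C|s|\min(s^2/R,\,R).$$

In each term of (A.3) with $\lambda_j<0$, replace $-v$ by $\tilde v$. We obtain $f_R\in\mathcal C$ and a real $\kappa_R$ with $|\kappa_R|\le CR$ such that

$$\big|f_R(s)+\kappa_Rs-(s-\operatorname{clip}(s))\big|\le(1+|s|)\Big(\zeta+C\min\Big(\frac{(1+|s|)^2}R,\,R\Big)\Big).\tag{A.4}$$

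*Step 4: control of the error far from $0$.* Define

$$\psi_R(s)=f_R(s)+\kappa_Rs+R^{0.5}e_{R^{0.4}}(s)+R^{1.1}e_{R^{0.7}}(s).$$

By (A.2), the two added terms have the sign of $s$ and are at most $CR^{-0.3}$ on $[0,1]$. For large $R$, we treat the $R$-dependent error in (A.4) in three ranges.

- If $|s|\le R^{0.4}$, it is at most $CR^{-0.2}(1+|s|)$.
- If $R^{0.4}\le|s|\le R^{0.7}$, it is at most $CR^{0.4}|s|$, and the first added term dominates it.
- If $|s|\ge R^{0.7}$, it is at most $CR|s|$, and the second added term dominates it.

Hence $\psi_R(s)-(s-\operatorname{clip}(s))$ is at least $-2\zeta(1+|s|)$ for $s\ge0$, and at most $2\zeta(1+|s|)$ for $s\le1$. Furthermore, $\psi_R(s)=f(s)+\tilde\kappa s$ with $f\in\mathcal C$ and $\tilde\kappa=\kappa_R+\rho_0(R^{0.5}+R^{1.1})$. We fix $R$ so large that also $\tilde\kappa\ge1$.

*Conclusion.* Approximate $f$ within $\zeta$ by a sum $\hat f$ of the form (A.1) in which the numbers $2\lambda_j/\eta$ are rational. Set $\psi(s)=\frac2\eta(\hat f(s)+\tilde\kappa s)$. For $s\ge0$ we have $1+|s|\le2+(s-1)_+$, so

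$$\psi(s)\ge\tfrac2\eta\big((1-3\zeta)(s-1)_+-6\zeta\big)\ge(s-1)_+/\eta-\eta .$$

The bound for $s\le1$ follows in the same way from $1+|s|\le2+(-s)_+$.

By repeating terms, we may assume that all weights $2\lambda_j/\eta$ equal $1/\nu$ for an integer $\nu$. Then $\psi$ has the required form, with $a=(\alpha_ju^1)_j$, $\bar u=(u^0+\gamma_ju^1)_j$ and $\kappa=2\tilde\kappa/\eta$. Finally $a\ne0$, because an affine function of slope $\kappa$ cannot satisfy $|\psi|\le\eta$ on $[0,1]$. ∎

## Appendix B. Proof of Lemma 3.3

In this proof, $\mathcal O(\cdot)$ bounds a norm and hides only absolute constants, which do not depend on $\eta$ or $g$. Set $r=\|\nabla\varphi(x)\|$ and $S=\sqrt D+\max_t\|X_t\|$. Given $\eta\le1/4$, we take the objects of Lemma 3.2 and set $c_g=\eta/(1+\|a\|)$. Then $(1+\|a\|)r\le\eta S$.

*Step 1: the variables $u^\perp$.* Let $u_t=(u_{t,i})_i$. Differentiating $\varphi$ in the directions orthogonal to $a$ gives

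$$K\|u_t^\perp\|\le r+\|\nabla G(u_t)\|\le C'S+L_g\|u_t^\perp\|,$$

where $C'$ depends only on $g$ and $\eta$. For $K$ large enough, we deduce

$$\|a\|L_g\|u_t^\perp\|\le\eta S.\tag{B.1}$$

*Step 2: the variables $z$.* Fix a link $t\ge1$ and drop its index on $M$, $R$, $Z$, $z$ and $\mathcal E$. Define

$$\tau_j=\tfrac{m+1}\eta(Z_j-Z_{j-1})\quad(j\ne m+1),\qquad\tau=\tau_{m+1}=\tfrac{m+1}\eta(Z_{m+1}-\eta MZ_m).$$

For $1\le j\le2m$, we have $\nabla_{Z_j}\mathcal E=\tau_j-\tau_{j+1}$ if $j\ne m$, and $\nabla_{Z_m}\mathcal E=\tau_m-\eta M^T\tau$. With $f=\sum_{j=1}^{2m}\|\nabla_{Z_j}\mathcal E\|$, it follows that

$$\|\tau_j-\tau\|\le f\quad(j>m),\qquad\|\tau_j-\eta M^T\tau\|\le f\quad(j\le m).\tag{B.2}$$

Telescoping gives

$$X_t-\eta MX_{t-1}=\frac\eta{m+1}\Big(\sum_{j>m}\tau_j+\eta M\sum_{j\le m}\tau_j\Big).$$

Using (B.2) and $\eta\|M\|_S\le1$, we obtain

$$\Big(\operatorname{Id}+\frac m{m+1}\eta^2MM^T\Big)\tau=\frac{X_t}\eta-MX_{t-1}+\mathcal O(f).$$

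Thus $\tau=\mathcal O(S/\eta+f)$, and summing increments from the nearest end gives $Z_j=\mathcal O(S+f)$. Combining the last display with (B.2) also yields

$$\begin{aligned}\nabla_{X_t}\mathcal E&=\tau_{2m+1}=X_t/\eta-MX_{t-1}+\mathcal O(\eta S+f),\\ \nabla_{X_{t-1}}\mathcal E&=-\tau_1=-M^TX_t+\mathcal O(\eta S+f).\end{aligned}\tag{B.3}$$

It remains to bound $f$. We have $\nabla_{z_j}\varphi=\nu\sqrt{Km}\,R_j\nabla_{Z_j}\mathcal E+\nabla H(z_j)$ and $\|z_j\|=\|Z_j\|/\sqrt{Km}$. Therefore

$$f\le\frac1{\sqrt{Km}}\Big(\sqrt{2m}\,r+2L_g\sum_j\|z_j\|\Big)=\mathcal O\Big(r+\frac{L_g}K(S+f)\Big).$$

For $K$ large enough, independently of $m$, this gives $f=\mathcal O(\eta S)$. With our convention, the first identity of (B.3) also holds for $\mathcal E_0$, without error.

*Step 3: the variables $X$.* The derivative of $\varphi/\nu$ with respect to $X_t$ has norm at most $\|a\|r\le\eta S$. We insert (B.1) and (B.3) in its expression. The term $X_t/\eta$ coming from $\mathcal E_t$ cancels the term $-X_t/\eta$ coming from $\mathcal Q$, which leaves

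$$\psi(X_t)=M_tX_{t-1}+M_{t+1}^TX_{t+1}-\Big(\frac\theta2+\frac\beta D\langle\mathbf 1,X_t\rangle\Big)\mathbf 1+\mathcal O(\eta S).\tag{B.4}$$

In particular, $\psi(X_t)=\mathcal O(\beta S)$. By (3.1), $|s-\operatorname{clip}(s)|\le\eta(|\psi(s)|+\eta)$, so $X_t-\xi_t=\mathcal O(\eta\beta S)$. Since $\|\xi_t\|\le\sqrt D$, we get $S\le3\sqrt D$ when $\eta\beta$ is small enough.

Again by (3.1), changing each entry of $\psi(X_t)$ by at most $\eta$ produces a vector $v_t$ with the signs required in Definition 2. Replacing $X$ by $\xi$ on the right-hand side of (B.4) shows that $v_t$ has the form given there, with $e_t=\mathcal O(\eta\beta^2\sqrt D)$. We fix the absolute constant $\eta$ so small that $\|e_t\|\le p\sqrt D$. ∎
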